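# The Price of Efficient Exploration in Active Classification of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must learn to classify a dynamic object as one of $M$ Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. The label is revealed only after each training episode. With unlimited computation, about $MS^2A/\epsilon^2$ episodes suffice for accuracy within $\epsilon$ of optimal. We show that, unless NP = RP, an agent that collects its data in polynomial time cannot achieve $M^{2-\eta}\,\mathrm{poly}(S,A,H,1/\epsilon)$ episodes for any $\eta>0$. This holds even if it has unlimited computation once the data are collected.

More generally, let $0\le\tau<1$. Let $S,A,H,1/\epsilon$ be fixed powers of $M$, where the exponents of $S$ and $H$ exceed $\tau$ and that of $1/\epsilon$ is positive. With exploration time $2^{O(M^\tau)}\mathrm{poly}(M)$, we show that $\tilde O(M^{2-\tau}S^2A/\epsilon^2)$ episodes suffice, even under a hard cost budget. This bound cannot be improved by any factor $M^{\eta}$, assuming NP ≠ RP for $\tau=0$ and the randomized exponential time hypothesis for $\tau>0$.

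## 1. Introduction

Picture a test bench that diagnoses faulty circuit boards. A board has one of $M$ faults, and the bench applies signals and watches the response. The most informative tests work only after the board has been driven into a special mode, and a signal that moves one faulty board toward that mode may shut another down. During training, each board is dismantled after its session and its fault is recorded. Boards are expensive, so the bench wants one sequence of signals that reaches the informative tests for many faults at once. Finding such a sequence is a computational problem, and a bench that cannot solve it will use up more boards.

Wu et al. (2019) model this kind of active classification by a family of MDPs, one per class. Ghosh and Topcu consider the case where the MDPs are unknown, and prove that polynomially many labelled episodes suffice. Their solution has two parts. The learning algorithm, ActLearn, explores by solving reachability problems in one MDP at a time. The classification algorithm, ActClass, then plans over all the learned MDPs together and may take exponential time.

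Since the label arrives late, ActLearn guesses a class before each episode and explores on behalf of that class. Under a uniform prior, the guess is right once in $M$ episodes.

Work on latent MDPs shows that this waste is statistically avoidable. When the context is revealed in hindsight, the algorithms of Kwon et al. (2021) and Zhou et al. (2023) need a number of episodes linear in $M$. The regret bound of the latter corresponds to $\tilde O(MS^2A/\epsilon^2)$ episodes, and their lower bound is also linear in $M$. Lee et al. (2023) treat general partially observable MDPs with hindsight. These algorithms rely on a planner for the whole hidden model while they explore, and such planning is PSPACE-hard (Steimle et al., 2021).

Hardness of planning does not by itself settle whether good data can be collected cheaply. An explorer never has to output a good policy, and it could leave all the hard computation to the end, as ActLearn does. We show that this must cost almost a full factor of $M$, unless NP = RP. Guessing the class is therefore essentially optimal among polynomial-time exploration methods. We also determine how much additional time helps:

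| Exploration time | Episodes that suffice, up to logarithms | The matching lower bound assumes |
|---|---|---|
| polynomial ($\tau=0$) | $M^{2}S^2A/\epsilon^2$ | NP ≠ RP |
| $2^{O(M^\tau)}$, $0<\tau<1$ | $M^{2-\tau}S^2A/\epsilon^2$ | randomized exponential time hypothesis |

The table concerns regimes in which $S,A,H,1/\epsilon$ are fixed powers of $M$. The lower bounds rule out an improvement by any factor $M^\eta$. They require the exponents of $S$ and $H$ to exceed $\tau$, and that of $1/\epsilon$ to be positive. For polynomial time, all three exponents may be arbitrarily small.

Trade-offs between time and samples are known in supervised learning, under cryptographic assumptions (Decatur et al., 2000) and from NP-hardness (Blanc et al., 2025). In reinforcement learning, Kane et al. (2022) and Golowich et al. (2024) prove computational lower bounds for problems with very large state spaces. These results limit the time of the whole learner. Our problem is tabular and we limit only data collection, so our conclusion is that the collected data lack the necessary information. To our knowledge, no lower bound superlinear in $M$ was known for this problem or for latent MDPs with context in hindsight.

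Several of our tools come from earlier work. The lower bound combines the hardness of independent set (Håstad, 1999; Zuckerman, 2007; Chalermsook et al., 2013) with the randomized products of Berman and Schnitger (1992). It hides signs in nearly uniform transitions, as Jin et al. (2020) do, and encodes the context in a few states, as Zhou et al. (2023) do. The algorithm extends the class-guessing step of Ghosh and Topcu to blocks of classes. It uses inverse-count bonuses in the spirit of Ménard et al. (2021), and a vector version of the dynamic program of McMahan (2024).

## 2. Notation and Problem Definition

We write $[n]=\{1,\dots,n\}$, TV for total variation distance, and KL for relative entropy in nats. The following are known to the agent:

- $M$ classes, $S$ states, $A$ actions, an initial state and a horizon $H$.
- Rational costs $C(s,a)\ge0$ and a budget $D\ge 0$.
- A *Halt* action, which costs nothing in every state and leads to an absorbing, cost-free *Halt* state.

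The unknown *model* $\mu=(p,T_1,\dots,T_M)$ consists of a prior on the classes and a transition function for each class. In an episode, a class $i\sim p$ is drawn and the agent takes $H$ steps under $T_i$, observing the states. Only then is $i$ revealed.

Policies may be randomized and may depend on the history. A policy is *feasible* if its total cost is at most $D$ along every sequence of states. A policy that meets the budget almost surely can be made feasible by halting on histories of probability zero. The set $\Pi$ of feasible policies does not depend on the model. We write $P^\pi_\mu(i,\omega)$ for the joint law of the class and the path $\omega$.

### Classification

A *classifier* is a policy $\pi\in\Pi$ together with a rule $f$ that maps paths to distributions on classes. Its accuracy is
$$\mathrm{acc}_\mu(\pi,f)=\sum_{i,\omega}P^\pi_\mu(i,\omega)\,f(i\mid\omega).$$
Let $f_\mu(\cdot\mid\omega)$ be the posterior of the class under $\mu$. It does not depend on $\pi$, and we define it arbitrarily on impossible paths. There are two natural benchmarks:
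$$\mathrm{OPT}_{\rm post}(\mu)=\max_{\pi}\mathrm{acc}_\mu(\pi,f_\mu)\ \le\ \mathrm{OPT}(\mu)=\max_{\pi,f}\mathrm{acc}_\mu(\pi,f).$$
Ghosh and Topcu use the first. We prove the lower bound for this easier benchmark and the upper bound for both.

### Learning

A *learner* has two parts.

- The *explorer* is a randomized algorithm that plays the training episodes with feasible policies. Its worst-case total running time, during and between episodes, is the *exploration time*.
- The *planner* is an arbitrary function of the explorer's transcript and of random coins. It returns a classifier, and its running time is not counted.

A run *succeeds* if the returned classifier has accuracy at least $\mathrm{OPT}_{\rm post}(\mu)-\epsilon$. A learner is *$\epsilon$-accurate* if it succeeds with probability at least $2/3$ on every model.

The randomized exponential time hypothesis (rETH) implies that no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$.

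## 3. Lower Bound on the Sample Complexity

We place a large estimation problem behind a gate. The number of classes that pass the gate is governed by an independent set that the agent chooses. An explorer that uses few episodes must pass often, so we can read a large independent set off its actions.

### The hard instances

Fix a graph $G$ on $[n]$, nonempty sets $U_1,\dots,U_N\subseteq[n]$, integers $k,m\ge1$, and a bias $0<\gamma\le 1/(2k)$. The unknown parameter is a vector of $d=N2^km^2$ signs
$$\theta(g,a,s,o)\in\{\pm1\},\qquad g\in[N],\quad a\in\{0,1\}^k,\quad s,o\in[m].$$

There are $8kN$ equally likely classes $(g,j,c,b,z)$, with $g\in[N]$, $j\in[k]$, $c,z\in\{0,1\}$ and $b\in\{\pm1\}$. The actions are Halt and the strings in $\{0,1\}^k$. Binary choices are made by the first bit of the action. All costs are zero.

An object *spells* a bit string by moving through states of the form (position, bit), whichever non-Halt actions are played. This takes one step and two states per bit. An episode has five stages, each with its own states.

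1. **Gate.** The states $u=1,\dots,n$ are visited in order, and the agent accepts or rejects each vertex $u$. The episode is *lost* as soon as the agent rejects a vertex of $U_g$ or accepts a neighbor of a vertex of $U_g$. If this never happens, the gate is *passed*.

2. **Query.** The object spells $g$. It then spells a string $y\in\{0,1\}^k$ in which $y_j=c$ and the other bits are independent and uniform. It then moves to a uniformly random test state $s\in[m]$.

3. **Test.** The agent plays $a\in\{0,1\}^k$. If $a_j\ne c$, the episode is lost. Otherwise the next state is the *test outcome* $(o,e)\in[m]\times\{\pm1\}$ with probability
$$\frac{1+\gamma\, b\,e\,\theta(g,a,s,o)}{2m}.$$

4. **Guess.** The agent names a sign. The episode is *won* if the sign equals $b$, and lost otherwise.

5. **Disclosure.** Immediately after a loss at any stage, the object spells $(g,j,c,b)$. After a win it spells $(g,j,c,b,z)$, using separate states. It then enters the Halt state.

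For each class this is a time-homogeneous MDP with $n+3m+O(k+\log N)$ states. It finishes within $n+O(k+\log N)$ steps, and we take $H$ at least this large. We call the model $\mu_\theta$.

The query forces the agent to use all $2^k$ tests while multiplying the number of classes by only $2k$. The disclosure turns classification accuracy into the probability of winning.

Until it loses, the agent sees a fixed sequence of gate states. So a deterministic policy that does not halt in the gate is described there by the set $X$ of vertices it would accept. Let $I(X)$ be the set of vertices of $X$ with no neighbor in $X$. This set is independent, and the gate is passed exactly when $U_g\subseteq I(X)$. Define
$$q(I)=\frac{|\{g:U_g\subseteq I\}|}{N},\qquad q^*=\max_{I\text{ independent}}q(I).$$
The policy passes with probability $q(I(X))\le q^*$. A policy that halts in the gate never passes.

The first lemma shows that a good classifier must be correlated with $\theta$.

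**Lemma 1.** *For every policy $\pi$ there is a vector $\phi^\pi\in\mathbb R^d$, not depending on $\theta$, with $\|\phi^\pi\|_2^2\le q^*d$ and the following property. If $\epsilon\le\gamma q^*/8$ and $\mathrm{acc}_{\mu_\theta}(\pi,f)\ge \mathrm{OPT}_{\rm post}(\mu_\theta)-\epsilon$ for some rule $f$, then*
$$\langle\theta,\phi^\pi\rangle\ge q^*d/2.\tag{1}$$

*Proof.* Let $\mathrm{win}(\pi)$ be the probability of winning. The probability of a path that is not won does not depend on $z$. On such paths any rule is right with conditional probability at most $1/2$, so
$$\mathrm{acc}_{\mu_\theta}(\pi,f)\le\frac{1+\mathrm{win}(\pi)}2.\tag{2}$$
If $\pi$ never plays Halt, the posterior is a point mass after a win and uniform on two classes after a loss. In that case (2) is an equality for $f=f_{\mu_\theta}$.

Let $\pi$ be deterministic, and fix a $g$ that passes the gate. The pair $(y,s)$ is uniform. Given $(g,y,s)$, the index $j$ is uniform, $c=y_j$, and $b$ is an independent uniform sign.

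If $\pi$ plays $a\neq y$ at the test, it survives with probability at most $1-1/k$. It therefore wins with probability at most $(1-1/k)(1+\gamma)/2\le1/2$. If it halts at or before the test, it does not win.

If $\pi$ plays $a=y$, it survives. Let $\hat b(o,e)$ be its guess, chosen arbitrarily where it halts instead. Put
$$\phi^\pi(g,y,s,o)=\frac{\hat b(o,1)-\hat b(o,-1)}2 .$$
Its conditional probability of winning is at most
$$\sum_{o,e}\frac{1+\gamma\,\hat b(o,e)\,e\,\theta(g,y,s,o)}{4m}=\frac12+\frac{\gamma}{2m}\sum_o\theta(g,y,s,o)\,\phi^\pi(g,y,s,o).$$

Set all remaining coordinates of $\phi^\pi$ to zero. At most $q^*d$ coordinates are nonzero, and they lie in $[-1,1]$. Averaging over $(g,y,s)$ gives
$$\mathrm{win}(\pi)\le\frac{q^*}2+\frac{\gamma}{2d}\langle\theta,\phi^\pi\rangle.\tag{3}$$
A randomized policy is a mixture of deterministic ones. We average their vectors, which preserves both (3) and the norm bound.

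Finally, consider the policy that accepts an independent set attaining $q^*$, plays $y$, and guesses $e\,\theta(g,y,s,o)$. It wins with probability $q^*(1+\gamma)/2$. Hence $\mathrm{OPT}_{\rm post}(\mu_\theta)\ge\frac12+q^*(1+\gamma)/4$. By (2) and (3), the assumption on $(\pi,f)$ gives
$$\frac{\gamma}{4d}\langle\theta,\phi^\pi\rangle\ge\frac{\gamma q^*}4-\epsilon\ge\frac{\gamma q^*}8.\qquad\square$$

Such a correlation can only come from many test outcomes.

**Lemma 2.** *Let $0<\epsilon\le\gamma q^*/8$ and let $\theta$ be uniformly random. Consider any learner with a bounded number of episodes, even one that knows everything except $\theta$. If $W$ is the number of test outcomes it observes, then*
$$\Pr(\text{success})\le\frac{4(\gamma^2\,\mathbb EW+1)}{q^*d}.$$

*Proof.* We track the posterior of $\theta$ given the learner's coins, the history, and the classes of all episodes so far, including the current one. Only the sign $e$ of a test outcome has a law that depends on $\theta$, and it involves a single coordinate $x=(g,a,s,o)$. So the posterior is always a product measure. Let $r\in(-1,1)^d$ be its mean, which is initially zero.

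Consider a test outcome at coordinate $x$, and put $w=be$. Then $w$ takes each value $\pm1$ with conditional probability $(1+\gamma r_xw)/2$. Bayes' rule gives the new mean $r_x'=(r_x+\gamma w)/(1+\gamma r_xw)$. Since $r_x$ is a martingale, the conditional expected increase of $r_x^2$ is
$$\mathbb E(r'_x-r_x)^2=\frac{\gamma^2(1-r_x^2)^2}{1-\gamma^2r_x^2}\le\gamma^2 .$$
At the end of learning we therefore have $\mathbb E\|r\|_2^2\le\gamma^2\,\mathbb EW$.

The returned policy, and hence its vector $\phi$, is determined by the final conditioning. Conditionally,
$$\mathbb E\langle\theta,\phi\rangle^2=\langle r,\phi\rangle^2+\sum_x\phi_x^2(1-r_x^2)\le q^*d\,(\|r\|_2^2+1).$$
Take expectations and apply Markov's inequality to the event (1). □

We now turn this into a statement about the explorer's actions alone.

**Lemma 3.** *Suppose an $\epsilon$-accurate learner uses at most $K$ episodes. Let $q_0>0$, and assume*
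$$\epsilon\le\gamma q^*/8,\qquad q^*d\ge48,\qquad 48\gamma^2Kq_0\le q^*d.\tag{4}$$
*Run the explorer on $\mu_\theta$ with $\theta$ uniform. With probability at least $1/2$, some episode passes the gate with an accepted set $X$ satisfying $q(I(X))>q_0$.*

*Proof.* Call this event $\mathcal E$. Modify the learner so that, the moment $\mathcal E$ occurs, it halts, ends training and returns an arbitrary classifier. The modified learner succeeds with probability at least $2/3-\Pr(\mathcal E)$.

Given its coins and the earlier episodes, its policy in the current episode is deterministic and $g$ is uniform. The episode yields a test outcome only if the gate is passed and $q(I(X))\le q_0$. This has probability at most $q_0$, so $\mathbb EW\le Kq_0$. Lemma 2 and (4) give $2/3-\Pr(\mathcal E)\le 1/6$. □

It remains to choose the graph. Let $\alpha(G)$ be the size of a largest independent set. We use two published results.

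- (Håstad, 1999; Zuckerman, 2007.) For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish $\alpha(G)\ge n^{1-\zeta}$ from $\alpha(G)\le n^{\zeta}$.

- (Chalermsook et al., 2013, Theorem 5.2, in the form given by Katsikarelis et al., 2019, Theorem 2.1.) Let $\zeta>0$ be sufficiently small and let $\Delta\le n_0^5$ be sufficiently large. There is a randomized polynomial-time reduction from 3-SAT on $n_0$ variables to graphs on $n=(n_0\Delta)^{1+\zeta}$ vertices. With high probability, $\alpha(G)\ge n_0^{1+\zeta}\Delta$ if the formula is satisfiable, and $\alpha(G)\le n_0^{1+\zeta}\Delta^{2\zeta}$ otherwise. As usual under rETH, the formula may be taken to have $O(n_0)$ clauses.

Let $\mathrm{Gap}(\beta,h)$ be the problem of distinguishing *yes* graphs, with $\alpha(G)/n\ge n^{-\beta h}$, from *no* graphs, with $\alpha(G)/n\le n^{-h}$.

**Lemma 4.** *Let $\beta\in(0,1)$.*

*(a) $\mathrm{Gap}(\beta,1/2)$ is NP-hard.*

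*(b) Under rETH, for every $\tau'\in(0,1)$ there is an $h\in(0,1)$ such that $\mathrm{Gap}(\beta,h)$ has no bounded-error algorithm running in time $2^{O(n^{\tau'})}$.*

*Proof.* For (a), take $\zeta=\beta/2$ in the first result.

For (b), take a sufficiently small $\zeta<\beta/2$ with $\tau'(1+\zeta)^2<1$, and put $\Delta=n_0^\zeta$. Then $n=n_0^{(1+\zeta)^2}$. Define $h$ by $n^{-h}=\Delta^{-1/2}$. Satisfiable formulas give $\alpha/n\ge\Delta^{-\zeta}\ge n^{-\beta h}$. Unsatisfiable ones give $\alpha/n\le\Delta^{\zeta-1}\le n^{-h}$. Finally, $n^{\tau'}=o(n_0)$. □

The lower bound follows from these lemmas.

**Theorem 5.** *Fix $\tau\in[0,1)$, $\eta>0$, and rationals $\sigma,\chi>\tau$, $\rho\ge0$, $\kappa>0$. Consider instances with $M$ classes, zero costs and*
$$S=\lceil M^\sigma\rceil,\qquad H=\lceil M^\chi\rceil,\qquad A=2+\lceil M^\rho\rceil,\qquad \epsilon=1/\lceil M^\kappa\rceil.\tag{5}$$
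*Suppose that, for all large $M$, a learner is $\epsilon$-accurate on these instances, has exploration time $2^{O(M^\tau)}\mathrm{poly}(M)$, and uses at most*
$$K=M^{2-\tau-\eta}\,\frac{S^2A}{\epsilon^2}$$
*episodes. If $\tau=0$, then NP = RP. If $\tau>0$, then rETH is false.*

*Proof.* We may assume $\eta<1$. Choose rationals $\nu$ and $\beta$ with
$$\tau<\nu<\min\{1,\sigma,\chi,\tau+\eta/4\},\qquad 0<\beta\le\min\{\eta,\kappa\}/18 .$$
If $\tau=0$, let $h=1/2$. Otherwise take $h$ from Lemma 4(b) with $\tau'=\tau/\nu$. We use the explorer to solve $\mathrm{Gap}(\beta,h)$ on a graph $G$ with $n$ vertices, for large $n$.

*The instance.* Put $M=\lceil n^{1/\nu}\rceil$, define $S,H,A,\epsilon$ by (5), and set
$$k=\lfloor\log_2(A-1)\rfloor,\quad N=\lfloor M/(8k)\rfloor,\quad m=\lfloor S/4\rfloor,\quad \ell=\lceil 2/(h\nu)\rceil,\quad q_0=n/N .$$
Let $\gamma$ be the power of $1/2$ with $16\epsilon M^{3\beta}\le\gamma<32\epsilon M^{3\beta}$. Since $3\beta<\kappa$ and $k=O(\log M)$, we have $\gamma\le1/(2k)$.

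Let each $U_g$ be the set of entries of an independent uniform tuple in $[n]^\ell$. Because $n\le M^\nu$ and $\nu<\min\{\sigma,\chi\}$, the construction fits within $S$ states and $H$ steps. Surplus states are unreachable, surplus actions act as Halt, and surplus classes have prior zero. From $2/\nu\le h\ell\le3/\nu$ we get
$$n^{-h\ell}\le 1/M,\qquad n^{-\beta h\ell}\ge M^{-3\beta}.\tag{6}$$

*The algorithm.* Draw $\theta$ uniformly and simulate the explorer on $\mu_\theta$. Answer *yes* if some episode passes the gate with $q(I(X))>q_0$, and *no* otherwise. The planner is never run. The total time is $2^{O(n^{\tau/\nu})}\mathrm{poly}(n)$. Sampling with fair coins adds a negligible error.

*No graphs.* For each independent set $I$, the count $Nq(I)$ is binomial with mean $N(|I|/n)^\ell\le1$, by (6). It is therefore at least $n$ with probability at most $1/n!$. A union bound over at most $2^n$ sets shows that $q^*\le q_0$ with probability $1-o(1)$. In that case the algorithm answers *no*.

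*Yes graphs.* For a largest independent set $I$, the count $Nq(I)$ is binomial with mean at least $NM^{-3\beta}\to\infty$. So $q^*\ge M^{-3\beta}/2$ with probability $1-o(1)$. Assume this holds.

The first condition of (4) follows from the choice of $\gamma$. We have $d=\Omega(MS^2A/\log M)$, which gives the second. Since $q_0=O(M^{\nu-1}\log M)$, we also have
$$\frac{\gamma^2Kq_0}{q^*d}=O\!\left(M^{9\beta+\nu-\tau-\eta}\log^2M\right)=O\!\left(M^{-\eta/4}\log^2M\right),$$
which gives the third. By Lemma 3, the algorithm answers *yes* with probability at least $1/2-o(1)$.

Repeating the algorithm a constant number of times gives bounded error. For $\tau>0$, Lemma 4(b) shows that rETH is false. For $\tau=0$, Lemma 4(a) gives NP ⊆ BPP, which implies NP = RP (Ko, 1982). □

A worse polynomial dependence on the other parameters does not help.

**Corollary 6.** *Let $\eta>0$. Unless NP = RP, no learner with exploration time $\mathrm{poly}(M,S,A,H,1/\epsilon)$ is $\epsilon$-accurate on all instances using $M^{2-\eta}\,\mathrm{poly}(S,A,H,1/\epsilon)$ episodes. This holds already for three actions and zero costs.*

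*Proof.* Take $\tau=\rho=0$. Choose $\sigma=\chi=\kappa$ so small that the polynomial factor is at most $M^{\eta/2}$ for large $M$. Apply Theorem 5 with $\eta/2$. □

## 4. Active Learning with Matching Sample Complexity

We now give an explorer, BlockLearn, that attains the lower bound. It guesses a block of at most $t$ classes and explores for all of them together. The choice $t=1$ gives polynomial time, and $t=M$ gives the fewest episodes.

### BlockLearn

Partition $[M]$ into $J=\lceil M/t\rceil$ blocks of size at most $t$. Let $\delta$ be the allowed failure probability, and put $\lambda=(\epsilon/30)^2$. Let $K$ be the smallest power of two such that
$$K\lambda>128\,JMSA\,L\,(1+\log_2 (KH)),\quad\text{where } L=\left\lceil S\ln(KH+1)+\ln\frac{3MSAKH}{\delta}\right\rceil.\tag{7}$$
Writing $\Lambda=\log(MSAH/(\epsilon\delta))$, we have $K=O(M^2S^2A\Lambda^2/(t\epsilon^2))$.

The explorer keeps visit counts $\mathrm{count}(i,s,a)$ and empirical transition functions $\hat T_i$. Unvisited pairs lead to the Halt state under $\hat T_i$. Uncertainty is measured by
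$$\psi_i(s,a)=\min\{1,\ 16L/\mathrm{count}(i,s,a)\},$$
with $\psi_i(s,a)=1$ when the count is zero.

Imagine that, whenever $a$ is played at $s$ in class $i$, an *alarm* ends the path with probability $\psi_i(s,a)$ before the transition is made. Let $u_i(\pi)$ and $\hat u_i(\pi)$ be the probabilities of an alarm under $T_i$ and $\hat T_i$. Alarms serve only for planning and analysis, and never interrupt a real episode.

**Lemma 7.** *Given a block $B$ and weights $\hat p_i\ge0$, one can compute a policy $\pi_B\in\Pi$ and numbers $0\le w_i\le\hat u_i(\pi_B)$, for $i\in B$, such that*
$$\sum_{i\in B}\hat p_i\,\hat u_i(\pi)\le\sum_{i\in B}\hat p_i\,(w_i+\lambda)\qquad\text{for all }\pi\in\Pi .$$
*The time is $(HS/\epsilon)^{O(t)}$ times a polynomial in the input length.*

The proof is a dynamic program, given in the appendix (Section 5). BlockLearn proceeds as follows.

1. Play $K$ episodes that halt at once, and let $\hat p$ be the empirical distribution of their labels. Set all counts to zero.
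2. Apply Lemma 7 to every block, and put $\Phi=\sum_{i\in[M]}\hat p_iw_i$. If $\Phi\le4\lambda$, or if Step 3 has been executed $K$ times, return $\hat\mu=(\hat p,\hat T_1,\dots,\hat T_M)$.
3. Choose a block $B$ uniformly at random and play $\pi_B$ for one episode.
4. Update the counts and estimates of the revealed class, and go to Step 2.

For the analysis we use the method of types (Cover & Thomas, 2006, Theorem 11.2.1). The empirical distribution $\hat Q$ of $v$ independent samples from a distribution $Q$ on $S$ points satisfies
$$\Pr\big(\mathrm{KL}(\hat Q\|Q)>x\big)\le(v+1)^Se^{-vx}.$$
Apply this to the labels in Step 1, and to the first $v\le KH$ transitions from each triple $(i,s,a)$. By (7) and a union bound, with probability at least $1-2\delta/3$ we have, throughout the run and for all visited triples,
$$\mathrm{KL}(\hat p\|p)\le\lambda,\qquad \mathrm{KL}\big(\hat T_i(s,a,\cdot)\,\|\,T_i(s,a,\cdot)\big)\le \frac{L}{\mathrm{count}(i,s,a)}.\tag{8}$$

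The next lemma shows that the alarm probability controls the error of the whole path distribution, with no factor of $H$.

**Lemma 8.** *Assume (8). Fix a class $i$ and a policy $\pi$, and let $P$ and $\hat P$ be the path laws under $T_i$ and $\hat T_i$. Then*
$$\hat u_i(\pi)/2\le u_i(\pi)\le2\hat u_i(\pi),\qquad \mathrm{TV}(P,\hat P)\le2\sqrt{\hat u_i(\pi)} .$$

*Proof.* Write $u$ and $\hat u$ for the two alarm probabilities. Let $Q$ and $\hat Q$ be the path laws with alarms.

In the chain rule for $\mathrm{KL}(\hat Q\|Q)$, a step with $\psi=1$ contributes zero. By (8), a step with $\psi<1$ contributes at most $(1-\psi)L/\mathrm{count}\le\psi/16$. Under $\hat Q$, the expected sum of $\psi$ over the steps taken is exactly $\hat u$. Hence $\mathrm{KL}(\hat Q\|Q)\le\hat u/16$.

Any two distributions $x,y$ satisfy $\sum_j(\sqrt{x_j}-\sqrt{y_j})^2\le\mathrm{KL}(x\|y)$. Applying this to the indicator of an alarm, and using data processing, gives $|\sqrt u-\sqrt{\hat u}|\le\sqrt{\hat u}/4$. This proves the first claim.

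On complete paths we have $Q\le P$, with total deficit $u$. Likewise $\hat Q\le\hat P$, with total deficit $\hat u$. By Pinsker's inequality,
$$\mathrm{TV}(P,\hat P)\le\frac{u+\hat u}2+\mathrm{TV}(Q,\hat Q)\le\frac{3\hat u}{2}+\sqrt{\frac{\hat u}{32}}\le2\sqrt{\hat u}.\qquad\square$$

**Lemma 9.** *With probability at least $1-\delta$, (8) holds and BlockLearn returns with $\Phi\le4\lambda$.*

*Proof.* Consider an episode of Step 3 with class $\iota$. Put
$$Y=\min\Big\{1,\ \sum_{\text{steps}}\psi_\iota(s,a)\Big\},$$
using the values of $\psi$ at the start of the episode. Given the class $i$ and the policy $\pi$, a union bound over the steps gives $\mathbb EY\ge u_i(\pi)$.

Suppose (8) holds for the current estimates. From $\hat p_i\le2p_i+2(\sqrt{\hat p_i}-\sqrt{p_i})^2$ we get $\Phi\le2\sum_ip_iw_i+2\lambda$. Since $\Phi>4\lambda$, it follows that $\sum_ip_iw_i>\lambda$. By Lemma 8,
$$\mathbb E[Y\mid\text{past}]\ge\frac1J\sum_B\sum_{i\in B}p_i\,u_i(\pi_B)\ge\frac1{2J}\sum_ip_iw_i\ge\frac\lambda{2J}.\tag{9}$$

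Next we bound the sum of the $Y$'s. Suppose a triple $(i,s,a)$ has count $v\ge1$ and is visited $v'$ times in an episode. Its contribution to $Y$ is at most
$$\min\{1,16Lv'/v\}\le16L\log_2(1+v'/v).$$
These terms telescope. The episode in which the triple is first visited contributes at most 1. So on every run,
$$\sum Y\le R:=16L\,MSA\,(1+\log_2(KH)).$$

For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Therefore $\exp\sum\big(\tfrac12\mathbb E[Y\mid\text{past}]-Y\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum\mathbb E[Y\mid\text{past}]\le2R+2\ln(3/\delta)\le4R .$$
Suppose this bound and (8) both hold. If Step 3 were executed $K$ times, (9) would give $K\lambda\le8JR$, contradicting (7). □

**Theorem 10.** *Let $t\in[M]$, and let $\epsilon,\delta\in(0,1)$ be rational. BlockLearn respects the budget in every episode and uses*
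$$O\!\left(\frac{M^2}{t}\cdot\frac{S^2A}{\epsilon^2}\,\log^2\frac{MSAH}{\epsilon\delta}\right)$$
*episodes. Its running time is $(HS/\epsilon)^{O(t)}$ times a polynomial in $M$, $\log(1/\delta)$ and the input length. With probability at least $1-\delta$, all of the following hold.*

*(a) $\mathrm{TV}(P^\pi_\mu,P^\pi_{\hat\mu})\le\epsilon/5$ for every $\pi\in\Pi$.*

*(b) An optimal classifier for $\hat\mu$ has accuracy at least $\mathrm{OPT}(\mu)-\epsilon$ under $\mu$.*

*(c) If $\hat\pi$ attains $\mathrm{OPT}_{\rm post}(\hat\mu)$, then $\mathrm{acc}_\mu(\hat\pi,f_{\hat\mu})\ge\mathrm{OPT}_{\rm post}(\mu)-\epsilon$.*

*Proof.* There are at most $2K$ episodes and $J(K+1)$ applications of Lemma 7, which gives the resource bounds.

On the event of Lemma 9, summing Lemma 7 over the blocks gives $\sum_i\hat p_i\hat u_i(\pi)\le5\lambda$ for every $\pi\in\Pi$. By Pinsker's inequality, Lemma 8 and Jensen's inequality,
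$$\mathrm{TV}(P^\pi_\mu,P^\pi_{\hat\mu})\le\mathrm{TV}(p,\hat p)+2\sum_i\hat p_i\sqrt{\hat u_i(\pi)}\le\sqrt{\lambda/2}+2\sqrt{5\lambda}\le\epsilon/5.$$
This proves (a). The accuracy of any fixed classifier therefore differs by at most $\epsilon/5$ between the two models, which proves (b).

For (c), define $F(x)=\sum_ix_i^2/\sum_ix_i$ on the nonnegative orthant, with $F(0)=0$. Then
$$\mathrm{acc}_\mu(\pi,f_\mu)=\sum_\omega F\big(P^\pi_\mu(\cdot,\omega)\big).$$
The partial derivatives of $F$ lie in $[-1,2]$, so $F$ is 2-Lipschitz in the $\ell_1$ norm. By (a), $\mathrm{OPT}_{\rm post}(\hat\mu)\ge\mathrm{OPT}_{\rm post}(\mu)-4\epsilon/5$. Evaluating $(\hat\pi,f_{\hat\mu})$ under $\mu$ loses at most another $\epsilon/5$. □

In the regimes (5), take $t=\max\{1,\lfloor M^\tau/\log M\rfloor\}$ and $\delta=1/3$. The exploration time is then $2^{O(M^\tau)}\mathrm{poly}(M)$, and the number of episodes is $\tilde O(M^{2-\tau}S^2A/\epsilon^2)$. This matches Theorem 5.

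### Consequences and limits

**The extra factor comes from the late label.** Suppose the label were given before each training episode. With $t=1$, the explorer could play the policy of the true class, and the factor $1/J$ in (9) would disappear. Polynomial time would then suffice for $\tilde O(MS^2A/\epsilon^2)$ episodes.

**Both theorems apply to latent MDPs with context in hindsight.** Take known rewards whose total per episode lies in $[0,1]$. Theorem 10(a) gives the upper bound. For the lower bound, give reward 1 for a win. By (3), an $\epsilon$-optimal policy satisfies (1), which is the only consequence of success that we used. So, unless NP = RP, no polynomial-time replacement for the planning oracles of Kwon et al. (2021) and Zhou et al. (2023) collects data at their rate in $M$.

**What is not covered.** Theorem 5 needs $\epsilon$ to be an inverse power of $M$, and it needs the exponents of $S$ and $H$ to exceed $\tau$. We do not determine the trade-off for constant $\epsilon$, or for smaller $S$ or $H$.

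## References

Berman, P. and Schnitger, G. On the complexity of approximating the independent set problem. *Information and Computation*, 96(1), 1992.

Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

Chalermsook, P., Laekhanukit, B., and Nanongkai, D. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In *FOCS*, 2013. arXiv:1308.2617.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, second edition, 2006.

Decatur, S. E., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 2000.

Ghosh, A. and Topcu, U. Active learning and classification of Markov decision processes. Working paper.

Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

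Håstad, J. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Mathematica*, 182, 1999.

Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. In *ICML*, 2020.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

Katsikarelis, I., Lampis, M., and Paschos, V. Th. Improved (in-)approximability bounds for $d$-scattered set. arXiv:1910.05589, 2019.

Ko, K.-I. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14(1), 1982.

Kwon, J., Efroni, Y., Caramanis, C., and Mannor, S. RL for latent MDPs: Regret guarantees and a lower bound. In *NeurIPS*, 2021. arXiv:2102.04939.

Lee, J. N., Agarwal, A., Dann, C., and Zhang, T. Learning in POMDPs is sample-efficient with hindsight observability. In *ICML*, 2023.

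McMahan, J. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.

Ménard, P., Domingues, O. D., Jonsson, A., Kaufmann, E., Leurent, E., and Valko, M. Fast active learning for pure exploration in reinforcement learning. In *ICML*, 2021.

Steimle, L. N., Kaufman, D. L., and Denton, B. T. Multi-model Markov decision processes. *IISE Transactions*, 53(10), 2021.

Wu, B., Ahmadi, M., Bharadwaj, S., and Topcu, U. Cost-bounded active classification using partially observable Markov decision processes. In *American Control Conference*, 2019.

Zhou, R., Wang, R., and Du, S. S. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. In *ICML*, 2023. arXiv:2210.11604.

Zuckerman, D. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.

## 5. Appendix

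*Proof of Lemma 7.* A feasible randomized policy is a mixture of feasible deterministic policies, and the objective is linear in the mixture. So it suffices to compete with deterministic policies.

Let $\xi=1/\lceil H(S+1)/\lambda\rceil$, and write $\lfloor x\rfloor_\xi$ for $x$ rounded down to a multiple of $\xi$. For each state $s$ and each number $h$ of remaining steps, we build a table of pairs $(w,c)$, where $w\in[0,1]^B$ is a grid vector. Through back-pointers, each pair represents a deterministic $h$-step policy from $s$. That policy has worst-case cost $c$, and its alarm probability under $\hat T_i$ is at least $w_i$ for every $i\in B$.

For $h=0$, the table contains only $(0,0)$. For $h\ge1$, do the following for each action $a$.

1. Start with the single pair given by $w_i=\lfloor\psi_i(s,a)\rfloor_\xi$ and $c=0$.
2. Process the $S$ successor states $s'$ one at a time. Combine every current pair $(w,c)$ with every pair $(w',c')$ in the table for $(h-1,s')$, by setting
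$$w_i\leftarrow\big\lfloor w_i+(1-\psi_i(s,a))\,\hat T_i(s,a,s')\,w'_i\big\rfloor_\xi,\qquad c\leftarrow\max\{c,c'\}.$$
After each successor, keep only the smallest cost for each vector.
3. Add $C(s,a)$ to all costs.

Merge the results over all actions, again keeping the smallest cost for each vector. Since we always round down, every pair has the stated meaning.

We claim that, for every deterministic $h$-step policy from $s$, the table contains a pair of no larger cost whose vector is at least the policy's alarm vector minus $h(S+1)\xi$ in each coordinate. This holds for $h=0$. For the inductive step, follow the policy's first action, and at each successor use the pair supplied for its continuation. The inherited errors enter with coefficients that sum to at most 1. The $S+1$ roundings add at most $(S+1)\xi$. Pruning keeps the same vector and can only lower the cost. This proves the claim.

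Now consider the table for $H$ steps from the initial state. Among its pairs of cost at most $D$, return one that maximizes $\sum_{i\in B}\hat p_iw_i$. Such a pair exists, because the policy that always halts costs nothing. Since $H(S+1)\xi\le\lambda$, the claim gives the required inequality.

Each table has at most $(1/\xi+1)^t$ entries, and there are $HS^2A$ combination steps. Every cost is a sum of at most $H$ input costs. This gives the stated running time. □
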